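# No step fraction is safe for the multiplier-weighted interior point method

Claude

*Autonomous unpublished manuscript*

## Abstract

Osborne's accelerated affine scaling method weights each constraint by the size of its last multiplier estimate. For every fixed step fraction in (0, 1), a degenerate linear program is constructed on which the method converges to a non-optimal vertex from an open set of starting points and weights. The dimensions of the program depend on the step fraction.

## 1. Introduction

This paper concerns the accelerated form of the affine scaling method of Dikin [2] and Barnes [1] which Osborne proposed in [9], following his work on barrier functions [8]. Each constraint is weighted by the absolute value of its previous Kuhn-Tucker multiplier estimate. The weights of inactive constraints then die away very quickly, and the hope is that the optimal vertex can be guessed early. Each step goes a fixed fraction Δ of the way to the boundary. The question considered here is: *how small must Δ be for the accelerated method to be sure of approaching an optimum?*

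Without weights there is a safe range. Tsuchiya and Muramatsu [12] proved convergence to an optimum for Δ ≤ 2/3, with no nondegeneracy assumption. For larger Δ the multiplier estimates can fail to converge [4]. Mascarenhas [6] found a non-optimal limit for Δ = 0.999, and Terlaky and Tsuchiya [11] extended this to all Δ above about 0.91. Failure with short steps is known in semidefinite programming [7]. If the residuals are frozen, Osborne's update becomes iteratively reweighted least squares, which can fail because a weight becomes exactly zero [10].

It is shown here that the accelerated method has no safe range. For each Δ in (0, 1) there is a degenerate problem, of size depending on Δ, on which it converges to a non-optimal vertex from an open set of starting points and weights. No weight vanishes, and those of the active constraints stay bounded away from zero. If constraints may be repeated, the starting weights suggested in [9] can be used. Two effects combine:

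(i) a constraint which has long been slack has a tiny weight, so the iterate is driven very close to it before the weight recovers; and

(ii) a constraint with a tiny residual and a recovered weight is held even when its multiplier estimate is negative, so the iterate slides down an edge towards the vertex.

Section 2 describes a cone in which these effects alternate around a closed chain of edges. It is dual to the cone over a cyclic polytope [3], and the use of a rotation to force cycling goes back to Hoffman's example for the simplex method [5]. Multiplier estimates change sign at every edge, so a badly timed step could destroy a weight. Section 3 constructs a stable timing which avoids this, and Section 4 proves the theorem.

## 2. Development of the example

The problem is

$$\min \mathbf c^T\mathbf x\quad\text{subject to}\quad \mathbf y=\mathbf A\mathbf x-\mathbf b\ge \mathbf 0, \tag{2.1}$$

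where $\mathbf A$ has rows $\mathbf a_j^T$ and full column rank $p$. Given $\mathbf y>\mathbf 0$ and weights $\mathbf w>\mathbf 0$, put

$$\mathbf d=\{\mathbf A^T\operatorname{diag}(w_j/y_j^2)\mathbf A\}^{-1}\mathbf c,\qquad \mathbf s=\mathbf A\mathbf d,\qquad \theta_j=s_j/y_j^2,\qquad u_j=w_j\theta_j .$$

The iteration is

$$\mathbf x^+=\mathbf x-t\mathbf d,\qquad t=\Delta/\max_j(s_j/y_j),\qquad w_j^+=|u_j|. \tag{2.2}$$

This is (2.15), (2.16) of [9], with the absolute value recommended there and the step rule of Section 3 of that paper. The multiplier estimate $\mathbf u$ minimizes $\sum y_j^2u_j^2/w_j$ subject to $\mathbf A^T\mathbf u=\mathbf c$, because $\mathbf s$ is in the range of $\mathbf A$. Write $\lambda=-\log(1-\Delta)$.

**Remark 2.1.** Multiplying $\mathbf w$ by a positive constant changes neither $\mathbf x^+$ nor $\mathbf w^+$. So if all rows have the same norm, (2.2) also agrees with the rescaled version (2.17), (2.18) of [9].

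Let $p=2q+1\ge7$, and identify $\mathbf x$ with the polynomial

$$x(\omega)=x_0+\sum_{l=1}^q(x_{2l-1}\cos l\omega+x_{2l}\sin l\omega).$$

Let $N$ be large, $\omega_j=2\pi j/N$, and $Z=\prod_{l=1}^{p-1}2\sin(\pi l/N)$. The example is

$$\min Z(x_0-2x_{2q-1})\quad\text{subject to}\quad y_j=x(\omega_j)\ge0\ \ (j\bmod N),\qquad y_*=\sqrt{q+1}\,(1-x_0)\ge0. \tag{2.3}$$

All rows have norm $\sqrt{q+1}$. The feasible region is bounded, since $x_0$ is the mean of the values $x(\omega_j)$. The origin is a degenerate vertex. It is not optimal, since $1+\cos q\omega$ is feasible and has objective value $-Z$.

Until the Appendix, asymptotic statements refer to $N\to\infty$ with Δ and $p$ fixed, and are uniform in all indices. The letters $C,\kappa$ denote positive constants, and $\varepsilon$ denotes any quantity which is $O(e^{-N/3})$.

Put $B_k=\{k,\dots,k+p-1\}$. The cardinal polynomials for trigonometric interpolation at these nodes are $O(N^{p-1})$. Hence a polynomial is bounded by $N^C$ times its largest absolute value on $B_k$. Likewise, a null vector of $\mathbf A^T$ is bounded by $N^C$ times its largest absolute component outside $B_k$.

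The edges to be followed are spanned by

$$v_k(\omega)=\prod_{l=1}^{p-1}\frac{\sin\frac12(\omega_{k+l}-\omega)}{\sin(\pi l/N)},\qquad\text{with}\qquad v_k(\omega_{k-r})=V_r=\prod_{l=1}^{p-1}\frac{\sin(\pi(r+l)/N)}{\sin(\pi l/N)}.$$

Set $M=N-p$. The polynomial $v_k$ vanishes at the nodes $k+1,\dots,k+p-1$. The other nodes are $k-r$ for $0\le r\le M$, the last being $k-M\equiv k+p$. For these $r$ define

$$\rho_r=\frac{V_{r+1}}{V_r},\qquad \mu=\rho_0=p+O(N^{-2}),\qquad h_r(z)=\frac{(1+z)^2+(\mu-\rho_r)/\mu^2}{(z+\rho_r/\mu)^2}.$$

Note that $\rho_M=0$.

**Lemma 2.1.** *For large $N$:*

(a) *$V_0=V_M=1$ and $1\le V_r\le N^{p-1}$ for $0\le r\le M$. Also $V_r\ge\kappa N^{p-1}$ for $N/4\le r\le N/2$, and $1/\mu\le\rho_r\le\mu$ for $r<M$.*

(b) *$h_r$ is nonincreasing, $h_r\ge1$, and $\log h_r(z)=O(1/z)$ for $z\ge1$. For $r<M$, $h_r(0)=O(1)$ and $\log h_r(z)=\log h_r(0)+O(z)$ when $z\le1$.*

(c) *$h_r(0)/V_r\le3/4$ for $1\le r<M/2$.*

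**Proof.** The ratio $\rho_r=\sin(\pi(r+p)/N)/\sin(\pi(r+1)/N)$ decreases with $r$, and $V_r=V_{M-r}$. Together with the product formula this gives (a), and (b) follows.

For (c), $h_r(0)/V_r\le\mu(\mu+1)/(\rho_rV_{r+1})$, and $V_r\to\binom{r+p-1}{r}$ for fixed $r$. When $r=1$ the bound tends to $4/(p+1)$. When $2\le r<M/2$ we have $\rho_r\ge1$ and $V_{r+1}\ge V_3$, so it is at most $6/(p+2)+o(1)$. ∎

Let $F_k=\mathbf c^T\mathbf v_k$, and let $\bar{\mathbf u}^k$ be the solution of $\mathbf A^T\mathbf u=\mathbf c$ supported on $B_k$.

**Lemma 2.2.** *$F_k=\binom{2q}q-4(-1)^q\cos q\omega_k+o(1)$, $\ \bar u^k_k=F_k$, and*

$$\bar u^k_{k+l}=(-1)^l\binom{p-1}{l}F_k+o(1),\qquad 0\le l<p.$$

**Proof.** The first formula holds because $Zv_k(\omega)=(2-2\cos(\omega-\omega_k))^q+O(1/N)$. For $0\le r<p$,

$$\sum_{l=0}^r\bar u^k_{k+l}V_{r-l}=F_{k+r}=F_k+o(1).$$

This is a unit triangular system, and the limits of the $V_r$ have generating function $(1-X)^{-p}$. Its solution is therefore given, up to $o(1)$, by the coefficients of $F_k(1-X)^{p-1}$. ∎

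In particular $15\le|\bar u_i^k|\le4^{p-1}$ on $B_k$.

The iteration will be divided into stages, with stage $k$ carrying the iterate from the edge $v_k$ to the edge $v_{k+1}$. During this stage write

$$\alpha=y_{k+p},\qquad\beta=y_{k+1},\qquad z=\frac{\alpha}{\mu\beta},\qquad g_\mu(\tau)=\log\Big(1+\frac{\Delta e^\tau}{\mu(1+e^\tau)^2+1}\Big).$$

The next lemma describes one step. Case (A) covers the start of a stage, while the weight $w_{k-1}$ is dying away, and case (B) covers the rest.

**Lemma 2.3.** *Suppose that $\mathbf y,\mathbf w>\mathbf 0$, that*

$$y_k\le e^{-N},\qquad w_*\le1,\qquad w_{k-r}\le e^{-N}\ \ (2\le r<M),\qquad w_{k+p}h_M(z)\le e^{-N}, \tag{2.4}$$

*and that one of the following holds:*

(A) *$w_k\ge1$, $\ w_{k-1}\le w_k/2$, $\ w_i\le4^p$ on $B_k$, and $y_i\le e^{-N}w_iy_k$ for $k<i<k+p$;*

(B) *$w_{k-1}\le e^{-N}$, $\ \big|w_i-|\bar u^k_i|\big|\le e^{-N/3}$ on $B_k$, and $y_i\le e^{-N}\beta$ for $k+1<i<k+p$.*

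*Then, for large $N$:*

(a) *$\mathbf u=(1-\nu)\bar{\mathbf u}^k+\nu\bar{\mathbf u}^{k-1}+O(N^Ce^{-N/2})$, where $0\le\nu\le w_{k-1}/w_k$ in case (A) and $\nu=0$ in case (B). Also $1\le w_i^+\le4^p$ on $B_k$.*

(b) *$\theta_k>0$, $\ 0<|\theta_*|<1$, and $\theta_{k-r}=\theta_kh_r(z)V_r^{-1}(1+\varepsilon)$ for $0\le r\le M$.*

(c) *The step changes $\log\alpha$ by $-\lambda+\varepsilon$, $\ \log\beta$ by $g_\mu(\log z)+\varepsilon$, and $\log y_i$ by $\varepsilon$ for $k+1<i<k+p$.*

**Proof.** In both cases

$$y_{k-r}=\mu\beta V_r\,(z+\rho_r/\mu)(1+\varepsilon),\qquad0\le r\le M. \tag{2.5}$$

In case (B) this follows by interpolation on $B_{k+1}$, where the cardinal polynomials for $k+1$ and $k+p$ are $v_{k+1}$ and $v_k$. In case (A), interpolation on $B_k$ gives $y_{k-r}=y_kV_r(1+\varepsilon)$. Thus $1/z=O(e^{-N})$, and (2.5) again holds. Also $x_0=O(N^Cy_k)$, so $y_*\ge1$.

Comparing $\mathbf u$ with $\bar{\mathbf u}^k$ in its minimum property gives $\sum y_j^2u_j^2/w_j=O(y_k^2)$. Hence $u_{k-r}^2=O(w_{k-r}h_r(z))$ and $u_*=O(y_k)$. So every component of $\mathbf u$ outside $B_k$ is $O(e^{-N/2})$, except that in case (A) we have only $u_{k-1}=O(1)$. Take $\nu=u_{k-1}/F_{k-1}$ in case (A) and $\nu=0$ in case (B). The bound on null vectors of $\mathbf A^T$ then gives the formula in (a).

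*Case* (A). For $k<i<k+p$ we have $s_i/y_i=u_iy_i/w_i=O(e^{-N}y_k)$. Also $\theta_k=u_k/w_k=O(1)$. Interpolating $\mathbf s$ on $B_k$ gives $\theta_{k-r}=(\theta_k+\varepsilon)/V_r$. Therefore

$$F_k=\mathbf u^T\mathbf A\mathbf v_k=u_k+\mu u_{k-1}+\varepsilon=\theta_k(w_k+w_{k-1})+\varepsilon .$$

Thus $\theta_k$ is positive and bounded away from zero, and

$$\nu=\frac{1+o(1)}{p}\,\frac{w_{k-1}}{w_k+w_{k-1}}\le\min\Big(\frac1{2p},\frac{w_{k-1}}{w_k}\Big).$$

By Lemma 2.2 and the inequality $\binom{p-1}{l+1}\le(p-1)\binom{p-1}l$,

$$|u_{k+l}|\ge(1-p\nu)\binom{p-1}lF_k-o(1)\ge1,\qquad 0\le l<p.$$

This proves (a). All the ratios $s_{k-r}/y_{k-r}$ equal $\theta_ky_k(1+\varepsilon)$, while $s_*=O(N^Cy_k^2)$. So $t\theta_ky_k=\Delta+\varepsilon$. Since here $h_r(z)=1+\varepsilon$ and $g_\mu(\log z)=\varepsilon$, the formulae in (b) and (c) follow.

*Case* (B). The bounds in (a) are immediate. The signs in Lemma 2.2 give $s_k=y_k^2(1+\varepsilon)$ and $s_{k+1}=-\beta^2(1+\varepsilon)$, and $s_i=O(y_i^2)$ on the rest of $B_k$. On $B_k$ the cardinal polynomials for $k$ and $k+1$ are $v_k$ and $v_{k+1}-\mu v_k$. Hence

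$$s_{k-r}=\mu^2\beta^2V_r\{(1+z)^2+(\mu-\rho_r)/\mu^2\}(1+\varepsilon).$$

With (2.5) this gives the formula in (b). It also shows that, up to a factor $1+\varepsilon$, the ratio $s_{k-r}/y_{k-r}$ is largest at $r=M$, where it is at least $y_k$. The ratio for $k+1$ is negative, and the remaining ratios are $\varepsilon y_k$. So

$$t\,s_{k+p}/\alpha=\Delta+\varepsilon,\qquad t\beta=\frac{\Delta z}{\mu(1+z)^2+1}(1+\varepsilon),$$

which gives (c).

Finally, in both cases $s_*=O(N^Cy_k^2)$. It is not zero, being a nonzero multiple of $\sum_{j\bmod N}s_j$, which is positive by the formulae above. ∎

## 3. Timing the stages

By Lemma 2.3, $\log z$ nearly follows the recurrence

$$\tau_{m+1}=\tau_m-\lambda-g_p(\tau_m). \tag{3.1}$$

The total growth of $\log\beta$ depends slightly on the phase of $\tau_0$ modulo $\lambda$, and this dependence is what stabilizes the timing. The following lemma is proved in the Appendix.

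**Lemma 3.1.** *Given Δ, there is an odd $p\ge7$ with the following properties.*

(a) *The derivatives $d\tau_m/d\tau_0$ are bounded uniformly in $m$ and $\tau_0$. There is a continuously differentiable function $\sigma$ of period $\lambda$ such that $\sum_{m\ge0}g_p(\tau_m)-\sigma(\tau_0)\to0$ as $\tau_0\to+\infty$.*

(b) *There are two numbers $\phi$ satisfying*

$$0<\sigma'(\phi)<1,\qquad p\phi-(p-1)\sigma(\phi)+p\log p\in\lambda\mathbb Z, \tag{3.2}$$

*at which the values of $\psi(\phi)=(1+1/p)\sigma(\phi)-\phi$ are different modulo $\lambda$.*

Fix this $p$, and let $2\delta$ be the distance modulo $\lambda$ between the two values of $\psi$. For either phase $\phi$ put $\sigma_0=\sigma(\phi)$ and

$$\Psi(\xi_0,\dots,\xi_{p-1})=\big(\xi_1+\sigma(\phi+\xi_0-\xi_1)-\sigma_0,\ \xi_2,\dots,\xi_{p-1},\ \xi_0\big).$$

This map commutes with adding a constant to all components, so it acts on $\mathbb R^p/\mathbb R\mathbf 1$.

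**Lemma 3.2.** *There is an open neighbourhood $U$ of $\mathbf 0$ in this quotient, on which $|\xi_i-\xi_j|\le\delta/8$ for all $i,j$, such that $\Psi(\overline U)\subset U$.*

**Proof.** We have $\Psi(\mathbf 0)=\mathbf 0$. By (3.2) the Jacobian there is an irreducible stochastic matrix with a positive diagonal entry. By the Perron-Frobenius theorem it is a strict contraction in some norm on the quotient. Take a small ball in that norm. ∎

None of these choices depends on $N$. For given $N$ put

$$S=\sum_{r=1}^{M-1}\log V_r,\qquad S'=\sum_{r=1}^{M-1}\log h_r(0),\qquad R=\frac{pS}{p-1}-S'+\lambda-\log(p+1).$$

By Lemma 2.1, $S$ has exact order $N\log N$ and $S'=O(N)$. For at least one of the two phases, $R-\psi(\phi)$ is at distance at least $\delta$ from $\lambda\mathbb Z$. Use that phase, and choose $H$ with

$$H\equiv\sigma_0-\phi\pmod\lambda,\qquad \chi:=R-H-\sigma_0/p\in[\delta,\lambda-\delta]. \tag{3.3}$$

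Next choose $T_k\in\phi+\lambda\mathbb Z$, of period $p-1$ in $k\in\mathbb Z$ and differing from one another by at most $\lambda$, so that

$$T_{k+1}+\dots+T_{k+p-1}=H-p\log p+(p-2)\sigma_0 .$$

This is possible because, by (3.2) and (3.3), the right side is congruent to $(p-1)\phi$.

During stage $k$, $\log z$ is to run from about $T_k$ to about $-H$. The number of steps will be the integer $K_k$, with mean $\bar K$ over a period, given by

$$\lambda K_k=T_k+H-\sigma_0,\qquad\lambda\bar K=\frac{pH-p\log p-\sigma_0}{p-1}. \tag{3.4}$$

Each of $H$, $T_k$, $K_k$ has exact order $N\log N$.

Finally, define reference levels for the logarithms of the residuals by $\eta_0=0$ and $\eta_k-\eta_{k+1}=T_k+\log p-\sigma_0$. Summing gives

$$\eta_k-\eta_{k+p-1}=H-\log p-\sigma_0,\qquad\eta_k-\eta_{k+p}=\lambda K_k-\sigma_0. \tag{3.5}$$

The reference levels for the logarithms of the weights are

$$L_{j,r}=\sum_{l=1}^r\{\lambda^{-1}H\log h_l(0)-K_{j+l}\log V_l\},\qquad j\in\mathbb Z,\quad 1\le r<M.$$

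## 4. Convergence to the wrong vertex

Let $C_0$ be a constant, to be fixed below. Call $(\mathbf x,\mathbf w)$, with $\mathbf y,\mathbf w>\mathbf 0$, *ready for stage $k$* if:

(i) $y_k<e^{-N}$, $\ w_*<1$, and $\boldsymbol\xi\in U$, where $\xi_0=\log y_k-\eta_k$ and $\xi_l=\log y_{k+l}-\eta_{k+l}+\sigma_0$ for $1\le l<p$;

(ii) $\big|w_i-|\bar u_i^{k-1}|\big|<1$ for $i\in B_{k-1}$;

(iii) $|\lambda H^{-1}\log w_{k+p-1}+\chi|<\delta/2$; and

(iv) $|\log w_{k-r}-L_{k-r,r-1}|<C_0(r-1)$ for $2\le r\le M$.

These conditions define an open set, and it is not empty. Indeed, each weight is restricted only once. The residuals on $B_k$ may be chosen freely to satisfy (i), and then interpolation gives $y_{k-r}=y_kV_r(1+\varepsilon)>0$ and $y_*>0$.

**Lemma 4.1.** *For a suitable $C_0$ and all large $N$, independently of $k$, a pair which is ready for stage $k$ is ready for stage $k+1$ after $K_k$ steps. Lemma 2.3 applies at each of these steps.*

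**Proof.** Write $K=K_k$ and $\boldsymbol\xi'=\Psi(\boldsymbol\xi)$.

*Sums along the model orbit.* Let $\tau_m$ solve (3.1) with $\tau_0=T_k+\xi_0-\xi_1$, and put $H'=-\tau_K$. By Lemma 3.1(a) and (3.4),

$$\sum_{m<K}g_p(\tau_m)=\sigma(\phi+\xi_0-\xi_1)+o(1),\qquad H'=H+\xi_0'-\xi_{p-1}'+o(1). \tag{4.1}$$

The $\tau_m$ decrease by at least $\lambda$ at each step, and $H/\lambda+O(1)$ of those with $m<K$ are negative. So Lemma 2.1(b) gives

$$\sum_{m<K}\log h_r(e^{\tau_m})=\lambda^{-1}H\log h_r(0)+O(1),\qquad1\le r<M. \tag{4.2}$$

For $r=M$, the terms with $\tau_m\ge0$ have sum $O(1)$. The others satisfy

$$\tau_m=-H'+\lambda(K-m)+O(e^{\tau_m}),\qquad \log h_M(e^{\tau_m})=-2\tau_m+\log(1+1/\mu)+O(e^{\tau_m}).$$

Summing the arithmetic progression,

$$\sum_{m<K}\log h_M(e^{\tau_m})=\lambda^{-1}H'\{H'-\lambda+\log(1+1/\mu)\}+O(1).$$

The partial sums of $K_j-\bar K$ are bounded, and so are the increments of $\log V_l$. Summation by parts in (iv) therefore shows that at the start of the stage

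$$\log w_{k+p}=\lambda^{-1}HS'-\bar KS+O(N).$$

Let $\Lambda$ be the sum of the last two displayed quantities. Since $N=o(H)$ and $S/H\to(p-1)/p$, (3.4) gives

$$\lambda\bar KS/H=pS/(p-1)-\log p-\sigma_0/p+o(1).$$

By the definitions of $R$ and $\chi$, it follows that $\lambda\Lambda/H=-\chi+2(H'-H)+o(1)$. As $\boldsymbol\xi'\in U$, (4.1) now gives

$$|\lambda\Lambda/H+\chi|\le\delta/4+o(1). \tag{4.3}$$

Estimates (4.2) and (4.3) remain true if every $\tau_m$ is changed by $o(1)$. For (4.2) the same argument applies. For (4.3), $\log h_M(e^\tau)$ is uniformly Lipschitz in $\tau$, so $\Lambda$ changes by only $o(H)$.

*The actual steps.* We show by induction on $m$ that Lemma 2.3 applies at step $m$, in case (A) for $0\le m<N$ and in case (B) for $N\le m<K$. Suppose this is so before step $m$, where $m\le K$.

By (i), initially $\log z=\tau_0+o(1)$. By Lemma 2.3(c), $\log z$ satisfies (3.1) with an error $O(N^{-2})$ at each step, and these errors have sum $o(1)$. The derivative bound in Lemma 3.1(a) then gives $\log z_i=\tau_i+o(1)$ for $i\le m$. The product of the successive values of $\theta_k$ is $w_k^{(m)}/w_k^{(0)}$, which lies between $4^{-p}$ and $4^p$. So Lemma 2.3(b) gives

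$$\log w_{k-r}^{(m)}=\log w_{k-r}^{(0)}+\sum_{i<m}\log\frac{h_r(z_i)}{V_r}+O(1),\qquad1\le r\le M. \tag{4.4}$$

For $m<K$ we now check (2.4). Both $y_k$ and $w_*$ have decreased at each step. The other weights fall into three groups.

- Let $2\le r<M/2$. Since $H/\lambda\le K_j$, Lemma 2.1(c) shows that every term of $L_{k-r,r-1}$ is below $-\kappa N\log N$. By (4.4) and the same lemma, $\log w_{k-r}$ has risen by at most $O(1)$.
- Let $M/2\le r<M$. In (iv), the terms $-K_{k-r+l}\log V_l$ with $N/4\le l<M/2$ have sum below $-\kappa N^2\log^2N$. All the positive contributions in (iv) and (4.4) add up to $O(N^2\log N)$.
- Let $r=M$. Since $h_M\ge1$, (4.3) and (4.4) give $\log(w_{k+p}^{(m)}h_M(z_m))\le\Lambda+o(H)\le-\delta H/(2\lambda)$.

In each group the logarithm concerned is below $-N$, so (2.4) holds.

At $m=0$ the conditions on the weights in (A) follow from (ii), (iii) and Lemma 2.2. For $k<i<k+p-1$ we have $w_i\ge1$ and $y_i/y_k=O(e^{-T_k})$. For $i=k+p-1$, (3.5) gives $y_i/y_k=O(e^{-H})$, so that by (iii) and (3.3)

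$$y_i/(w_iy_k)=O(e^{-\delta H/(2\lambda)}).$$

Thus (A) holds at $m=0$. For $0<m<N$ the weights on $B_k$ lie in $[1,4^p]$, and each step has multiplied $w_{k-1}/w_k$ by $(1+\varepsilon)/\mu$. Also $y_i/y_k=O(e^{\lambda N-T_k})$ for $k<i<k+p$. So (A) continues to hold.

At step $N-1$ the ratio $w_{k-1}/w_k$, and hence $\nu$, is $O(\mu^{-N})$. So the conditions on the weights in (B) hold at $m=N$. They persist by Lemma 2.3(a), (4.4) and Lemma 2.1(c). Also $y_i/\beta=O(e^{-T_{k+1}})$ throughout the stage for $k+1<i<k+p$. This completes the induction.

*The end of the stage.* Up to $o(1)$, the stage has lowered $\log\alpha$ by $\lambda K$, raised $\log\beta$ by $\sigma(\phi+\xi_0-\xi_1)$, and left $\log y_i$ unchanged for $k+1<i<k+p$. Initially $\alpha=y_k(1+\varepsilon)$. By (3.5) the new vector in (i) is therefore $\Psi(\boldsymbol\xi)+o(1)$, which lies in $U$ by Lemma 3.2. Moreover

$$y_{k+1}^{(K)}=O(e^{-T_k})\,y_k^{(0)}\le\tfrac12y_k^{(0)}. \tag{4.5}$$

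This gives (i) for stage $k+1$. Condition (ii) follows from Lemma 2.3(a), and (iii) follows from (4.3) and (4.4).

By (4.2) and (4.4), for $1\le r<M$ the stage adds to $\log w_{k-r}$ the last term of $L_{k-r,r}$, with an error $O(1)$. Also $\log w_{k-1}^{(0)}=O(1)$. The constants in these two bounds do not depend on $C_0$, so (iv) follows if $C_0$ exceeds their sum. ∎

**Theorem 4.1.** *Let $0<\Delta<1$. There is an odd $p$, depending on Δ, such that for all large $N$ the following holds for problem (2.3). From a nonempty open set of pairs $(\mathbf x,\mathbf w)$, with $\mathbf x$ strictly feasible and $\mathbf w>\mathbf 0$:*

(a) *the iteration (2.2) converges to the non-optimal degenerate vertex $\mathbf 0$;*

(b) *all weights remain positive, those of the $N$ constraints active at $\mathbf 0$ are bounded away from zero, and the ratios of the residuals of these constraints are bounded; and*

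(c) *at every step, the $p$ smallest residuals and the $p$ largest multiplier estimates both select the vertex $\mathbf 0$.*

**Proof.** Start from a pair which is ready for stage 0, and apply Lemma 4.1 repeatedly. During stage $k$ the residual $y_k$ decreases and $\mathbf x=O(N^Cy_k)$. So (4.5) gives (a).

Now regard $N$ as fixed. The stages have bounded length, and $L_{j,r}$ takes finitely many values. So (ii)–(iv), Lemma 2.3(a) and (4.4) give a lower bound $\underline w>0$ for the active weights, the same for all these starting pairs. The weight $w_*$ stays positive by Lemma 2.3(b). The residual ratios are bounded at the start of each stage by (i). They remain bounded during it, since no step reduces a residual by more than the factor $1-\Delta$ and $\mathbf x=O(N^Cy_k)$. This proves (b).

For (c), restrict the open set by requiring $w_*<\underline w$. Then $|u_*|<\underline w$ at every step, whereas $u_{k-r}\ge\underline w$ for $0\le r\le M$. Also $y_*$ is always the largest residual. Neither rule selects the constraint $*$, and any $p$ of the other constraints determine $\mathbf 0$. ∎

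**Corollary 4.1.** *For each $0<\Delta<1$ there is a linear program, with bounded feasible region and repeated constraints, on which (2.2) started with $w_j=1/\|\mathbf a_j\|$ converges to a non-optimal vertex from a nonempty open set of points $\mathbf x$.*

**Proof.** Choose a pair in the open set of Theorem 4.1 whose weights are proportional to positive integers $n_j$, and list constraint $j$ exactly $n_j$ times. Copies of a constraint have the same $y_j$, $s_j$ and $\theta_j$, so their total weight obeys (2.2) for the original problem. All rows have the same norm, so Remark 2.1 completes the proof. ∎

**Remark 4.1.** By (b), the matrices $\mathbf A^T\operatorname{diag}(\min_iy_i/y_j)^2\mathbf A$ have uniformly bounded inverses, whether or not the weights are inserted. This is the assumption of Theorems 2.2 and 2.3 of [9]. Their conclusion that the limit is optimal therefore does not extend to the weighted iteration for any Δ. By (c), neither of the vertex guesses in Remark 2.3 of [9] rescues the computation.

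**Remark 4.2.** For Δ ≤ 2/3 the unweighted method, started from the same points, converges to an optimum of (2.3) by [12]. In this range the failure is due entirely to the acceleration.

**Remark 4.3.** The proof gives no useful estimate of $p$ or $N$, and the multiplicities in Corollary 4.1 are very large. It leaves open whether one dimension serves for all Δ, and whether an open set of failures can occur in a nondegenerate problem.

## Appendix

**Proof of Lemma 3.1.** Here the constants depend only on Δ. Write $g=g_p$ and $f(\tau)=e^\tau/(1+e^\tau)^2$. Directly from its definition, $g$ is positive, each of $g,g',g''$ is $O(p^{-1}e^{-|\tau|})$, and

$$pg(\tau)=\Delta f(\tau)+O(p^{-1}e^{-|\tau|}).$$

Every orbit of (3.1) decreases by at least $\lambda$ at each step, so $\sum_me^{-|\tau_m|}=O(1)$. Hence

$$\frac{d\tau_m}{d\tau_0}=\prod_{i<m}(1-g'(\tau_i))$$

and its derivative are uniformly bounded. Termwise differentiation now shows that $G(\tau_0)=\sum_{m\ge0}g(\tau_m)$ and its first two derivatives are $O(1/p)$.

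The identity

$$G(\tau+\lambda)=g(\tau+\lambda)+G(\tau-g(\tau+\lambda))$$

gives $G(\tau+\lambda)-G(\tau)=O(e^{-\tau})$. Thus $\sigma(\tau)=\lim_{m\to\infty}G(\tau+m\lambda)$ exists and has period $\lambda$, and $G(\tau)-\sigma(\tau)=O(e^{-\tau})$. By the Arzelà-Ascoli theorem $\sigma$ is continuously differentiable, and $p\sigma'$ is bounded and Lipschitz uniformly in $p$. This proves (a).

Since $\tau_m=\tau_0-m\lambda+O(1/p)$, as $p\to\infty$ we have

$$p\sigma(\phi)\to\Delta E(\phi),\qquad E(\phi)=\sum_{m\in\mathbb Z}f(\phi+m\lambda),$$

uniformly in $\phi$. By the Lipschitz bound the derivatives also converge uniformly. The function $E$ is not constant, because with $a=2\pi/\lambda$,

$$\int_0^\lambda E(\phi)e^{-ia\phi}\,d\phi=\int_{-\infty}^\infty f(\tau)e^{-ia\tau}\,d\tau=\frac{\pi a}{\sinh\pi a}\ne0 .$$

Choose two disjoint closed arcs of positive length in $\mathbb R/\lambda\mathbb Z$ on which $E'>0$. For large $p$, $0<\sigma'<1$ on both. Also $p\phi-(p-1)\sigma(\phi)$ increases by more than $\lambda$ along each, so each arc contains a solution of (3.2). Finally $\psi(\phi)=-\phi+O(1/p)$, and the arcs are a positive distance apart, so the two values of $\psi$ differ modulo $\lambda$. Any sufficiently large odd $p$ will do. ∎

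## References

[1] E. R. Barnes, "A variation on Karmarkar's algorithm for solving linear programming problems", *Math. Prog.* **36** (1986) 174–182.

[2] I. I. Dikin, "Iterative solution of problems of linear and quadratic programming", *Soviet Math. Dokl.* **8** (1967) 674–675.

[3] D. Gale, "Neighborly and cyclic polytopes", *Proc. Sympos. Pure Math.* **7** (1963) 225–232.

[4] L. A. Hall and R. J. Vanderbei, "Two-thirds is sharp for affine scaling", *Oper. Res. Lett.* **13** (1993) 197–201.

[5] A. J. Hoffman, "Cycling in the simplex algorithm", Report 2974 (National Bureau of Standards, Washington, 1953).

[6] W. F. Mascarenhas, "The affine scaling algorithm fails for stepsize 0.999", *SIAM J. Optim.* **7** (1997) 34–46.

[7] M. Muramatsu, "Affine scaling algorithm fails for semidefinite programming", *Math. Prog.* **83** (1998) 393–406.

[8] M. R. Osborne, "Dual barrier functions with superfast rates of convergence for the linear programming problem", *J. Austral. Math. Soc. Ser. B* **29** (1987) 39–58.

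[9] M. R. Osborne, "An interior point method for linear programming", *J. Austral. Math. Soc. Ser. B* **31** (1990) 367–378.

[10] D. Straszak and N. K. Vishnoi, "IRLS and slime mold: equivalence and convergence", arXiv:1601.02712 (2016).

[11] T. Terlaky and T. Tsuchiya, "A note on Mascarenhas' counterexample about global convergence of the affine scaling algorithm", *Appl. Math. Optim.* **40** (1999) 287–314.

[12] T. Tsuchiya and M. Muramatsu, "Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems", *SIAM J. Optim.* **5** (1995) 525–551.
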